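# How Much Symmetry Does Nonlinear SGD Need? Sharp Complexity Exponents under Skewed Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding an $\epsilon$-stationary point of a smooth non-convex cost takes about $\epsilon^{-4}$ stochastic gradients if the heavy-tailed noise is symmetric, and $\epsilon^{-(3p-2)/(p-1)}$ if only its $p$-th moment is bounded. We determine the complexity between these extremes, for noise that is both skewed and state-dependent, without access to any exact gradient. Skewness is measured by the function $\alpha\mapsto\mathbb E[z\|z\|^{\alpha-1}]$, which vanishes for symmetric noise $z$. If the noise has tails of order $p\in(0,2)$ and this function continues analytically outside a closed set $K\subset\mathbb C$, we prove that the dimension-free minimax oracle complexity is $\epsilon^{-2-2/h+o(1)}$, where $h=h(p,K)$ is the value of a planar obstacle problem. The upper bound holds in high probability for a nonlinear SGD method, and the lower bound covers all randomized algorithms. It follows that: 1) the light-tailed exponent $4$ is attainable if and only if $K$ has zero logarithmic capacity; 2) for $p>1$, the classical heavy-tailed exponent is necessary if and only if $K$ contains the whole line $\Re\alpha=p$; 3) on a class containing skewed stable and Pareto noise with arbitrary unknown indices in $[p,2]$, the optimal exponent has a closed form and grows like $(p-1)^{-1/2}$, rather than $(p-1)^{-1}$, as $p\downarrow1$.

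## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^d}F(x),\tag{1}$$

where $F$ is smooth and non-convex, and its gradients are observed with heavy-tailed noise. The goal is an $\epsilon$-stationary point, that is, a point with $\|\nabla F(x)\|\le\epsilon$. For unbiased noise with a bounded moment of order $p\in(1,2]$, the worst-case number of oracle calls is of order $\epsilon^{-(3p-2)/(p-1)}$.

Armacki, Bajović, Jakovetić and Kar [1] showed that symmetry removes the cost of heavy tails: under symmetric noise, nonlinear SGD (N-SGD) needs only $\widetilde{\mathcal O}(\epsilon^{-4})$ calls. They extended this rate to skewed noise by symmetrizing it against a reference point. The extension requires an exact gradient at that point and the same noise law at every point.

Sampling noise, however, changes with the model, and power-law distributions are in general skewed. This raises the question of *how much symmetry is needed for the fast rate, and what the complexity is when there is less.* We answer it for a scale of noise classes that runs from symmetric noise to the worst case.

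**Table 1.** Exponent of $1/\epsilon$ in the oracle complexity. The last three rows hold up to an arbitrarily small loss in the exponent, and are optimal on the corresponding classes $\mathcal N(p,K,M)$ of Section 3.

| Work | Noise | State-dependent | Exact gradient | Exponent | At $p=1.1$ |
|---|---|---|---|---|---|
| [2–6] | bounded $p$-th moment | yes | no | $\frac{3p-2}{p-1}$ | 13 |
| N-SGD [1] | symmetric | yes | no | $4$ | 4 |
| N-SGE [1] | skewed | no | yes | $4$ | 4 |
| N-MSGE [1] | skewed, bounded $p$-th moment | no | no | $\frac{6p-4}{p-1}$ | 26 |
| [10] | nearly symmetric tails | yes | no | $\frac{3p+2}{p}$ | 4.82 |
| Theorems 1, 2 | singular set $K$ | yes | no | $2+\frac{2}{h(p,K)}$ | |
| Corollary 1 | e.g., skewed Pareto, indices in a known finite set | yes | no | $4$ | 4 |
| Corollary 2 | e.g., skewed stable or Pareto, any indices in $[p,2]$ | yes | no | (7) with $q=2$ | 7.39 |

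**Literature review.** The bounded moment condition was studied for non-convex costs in [2], following reports that gradient noise resembles a stable law [11]. The exponent $(3p-2)/(p-1)$ is attained by clipping [2, 3] and by normalization [4, 5]. It is necessary [2, 5], also for arbitrary randomized algorithms [6].

The use of symmetry goes back to Polyak and Tsypkin [7] and was developed for general nonlinearities in [8, 1]. Besides [1], two works are closest to ours. Puchkin et al. [9] treat convex costs when the antisymmetric part of the noise has a finite second moment. He [10] obtains the exponent $(3p+2)/p$ when the two tails of each coordinate nearly cancel. Both conditions exclude an infinite-variance power law whose leading term is skewed. For such noise, with arbitrary state dependence, we know of no published exponent below $(3p-2)/(p-1)$.

Several of our tools come from elsewhere. Signed fractional moments have been used to fit skewed stable laws [12], and tail extrapolation to estimate heavy-tailed means [13]. The duality between linear estimators and two-point lower bounds is due to Donoho and Liu [14], and is combined with complex analysis in [15]. Power laws for the accuracy of analytic continuation are classical [16], and an inverse trigonometric exponent similar to (7) appears in [17]. We pass from subharmonic to holomorphic functions by Demailly's argument [19], which rests on [18]. Our hard cost adapts the chain of [20], with noise placed at the front of the chain as in [21].

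**Contributions.** We classify noise by the set $K$ on which its signed moments may fail to continue analytically. Theorem 1 gives a high-probability upper bound for every such class, including classes with infinite mean. Theorem 2 gives a lower bound with the same exponent. Corollary 1 characterizes when the exponent takes each of its two classical values, and Corollary 2 computes it in intermediate cases.

**Technical challenges and novelty.** We restrict only the skewness of the noise about its true center, which is unknown. Seen from a slightly wrong center, the unrestricted symmetric part also looks skewed. This effect changes the exponent and produces the obstacle in the definition of $h$.

The same effect complicates the lower bound. The hardest noise can hide the direction of a gradient, but not necessarily its length. We therefore build a chain in which the length of the hidden part of the gradient carries no information.

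**Paper organization.** Section 2 describes the method, Section 3 states the results, Section 4 discusses them and Section 5 concludes. All proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$ or $\mathbb C^d$, and for the induced operator norm. The $\chi^2$-divergence is $\chi^2(Q\|Q_0)=\int(dQ/dQ_0-1)^2\,dQ_0$. Positive constants $c,C$ may change from line to line. They may depend on the noise class and on a fixed target exponent, but never on the dimension or on $L,\Delta,\sigma,\epsilon,\delta$.

## 2 Proposed Method

### 2.1 The Nonlinearity

For $\Re\alpha>0$, let
$$\Psi_\alpha(y)=y\|y\|^{\alpha-1},\qquad \Psi_\alpha(0)=0.$$
The limit $\alpha\to0$ is normalization, and $\alpha=1$ is the identity. Under tails of order $p$, the output of $\Psi_\alpha$ has finite variance when $\Re\alpha<p/2$, but it is biased. We imitate the unbiased order $\alpha=1$ by combining orders of finite variance:

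$$\Psi(y)=\Re\,\frac1{2\pi i}\int_{\Re\alpha=a_1}\frac{G(\alpha)}{1-\alpha}\,\Psi_\alpha(y)\,d\alpha .\tag{2}$$

Here $a_1<p/2$, the line is oriented upwards, and $G$ is a holomorphic weight with $G(1)=1$, chosen in Appendix C. In the terminology of [1], $\Psi(y)=y\varphi(\|y\|)$ is a joint nonlinearity. Unlike there, $\varphi$ need not be positive or monotone.

### 2.2 N-CGE

We call the resulting estimator the *Continued Gradient Estimator* (CGE), and the method N-CGE. The nonlinearity is centered at the previous estimate, as in centered clipping [23].

Confidence is boosted by the median rule of [22]. Given $J$ points, consider around each the smallest closed ball containing more than half of them. The rule $\mathrm{Med}$ returns a point whose ball has the least radius.

**Algorithm 1 (N-CGE).** *Input:* $x^1$, $\Psi$, $L$, $\sigma$, $\epsilon$ and integers $B,J,T_0,T$.

1. Let $g^0$ be $\mathrm{Med}$ of $J$ oracle outputs at $x^1$.
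2. For $t=1,\dots,T$, draw $JB$ oracle outputs $y_{j,i}$ at $x^t$ and set
$$g^t=\mathrm{Med}_{j\le J}\Big\{g^{t-1}+\frac\sigma B\sum_{i=1}^B\Psi\Big(\frac{y_{j,i}-g^{t-1}}\sigma\Big)\Big\}.\tag{3}$$
   - If $t\le T_0$, set $x^{t+1}=x^t$.
   - If $t>T_0$ and $\|g^t\|\le3\epsilon/4$, return $x^t$.
   - Otherwise, set $x^{t+1}=x^t-\frac{\epsilon}{2L}\,g^t/\|g^t\|$.

## 3 Main Results

### 3.1 Preliminaries

**Assumption 1.** The gradient of $F$ is $L$-Lipschitz, and $F(x^1)-\inf F\le\Delta$.

Fix $p\in(0,2)$. Suppose that a random vector $z$ satisfies

$$\mathbb P(\|z\|>t)\le t^{-p}\quad\text{for all }t>0.\tag{4}$$

Its *skewness transform* is the holomorphic function

$$\mathcal S_z(\alpha)=\mathbb E\,\Psi_\alpha(z)=\mathbb E\big[z\|z\|^{\alpha-1}\big],\qquad 0<\Re\alpha<p.$$

Let $K\subset\{\Re\alpha\ge p\}$ be closed and symmetric about the real axis, with $1\notin K$ and $p+1\in K$. Let $M$ be a locally bounded function on $\Omega=\{\Re\alpha>0\}\setminus K$, with $M(\alpha)\ge1+1/\mathrm{dist}(\alpha,K)$.

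The class $\mathcal N=\mathcal N(p,K,M)$ consists of all random vectors, in any finite dimension, that satisfy (4) and whose skewness transform extends holomorphically to $\Omega$ with

$$\|\mathcal S_z(\alpha)\|\le M(\alpha)\ \text{ on }\Omega,\qquad \mathcal S_z(1)=0.\tag{5}$$

**Assumption 2.** A query at $x$ returns $\nabla F(x)+\sigma z$. Given the past, the law of $z$ depends only on $x$ and belongs to $\mathcal N$.

**Remark 1.** The noise law is unknown, and may depend on $x$ in any measurable way. No density is required. For $p>1$, the condition $\mathcal S_z(1)=0$ says that $\mathbb Ez=0$. For $p\le1$, it replaces unbiasedness.

**Remark 2.** The condition $p+1\in K$ and the lower bound on $M$ only enlarge the class. They are used only in Theorem 2. Adding the point $p+1$ to $K$ does not change the exponent (Appendix F).

The next lemma identifies $K$ for common noises.

**Lemma 1.** *In (a), (b), (d) and (e), assume that the vectors satisfy (4).*

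*(a) If $z$ is symmetric, then $\mathcal S_z\equiv0$.*

*(b) If $\mathbb E\|z\|^q\le1$, then $\mathcal S_z$ is holomorphic and bounded by $1$ on $\{0<\Re\alpha<q\}$.*

*(c) Let $A\subset[p,\infty)\setminus\{1\}$ be compact. Let $(\beta,\theta,b)$ have any joint law with $\beta\in A$ and $\|\theta\|,\|b\|\le1$. Given these, let $X$ be Pareto with index $\beta$, so that $\mathbb P(X>t)=t^{-\beta}$ for $t\ge1$. For $z=X\theta+b$, the transform extends outside $A+\{0,1,2,\dots\}$, and $\mathcal S_z(1)=\mathbb E[\frac{\beta}{\beta-1}\theta+b]$.*

*(d) If $p>1$ and $z,z'$ are independent, then $\mathcal S_{z+z'}-\mathcal S_z-\mathcal S_{z'}$ extends to $\{0<\Re\alpha<p+1\}$.*

*(e) If $p>1$ and $z$ is a mean-zero stable vector with index in $[p,2]$, then $\mathcal S_z$ extends to $\{0<\Re\alpha<p+1\}\setminus[p,2]$.*

*The extensions in (c)–(e) have local bounds that depend only on $p$ and $A$.*

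The class $\mathcal N$ is closed under mixtures and under isometric embeddings. It is also closed under $z\mapsto\lambda z$ for $\lambda\in[0,1]$, because $\mathcal S_{\lambda z}(\alpha)=\lambda^\alpha\mathcal S_z(\alpha)$.

**Example 1.** Let $1<p<2$ and $K=[p,2]\cup\{\Re\alpha\ge2\}$. Take a sum of independent centered terms: a symmetric vector with tails of order $p$, a vector with finite variance, a stable vector and a Pareto vector. The last two may have any skewness and random indices in $[p,2]$. All four laws may change with $x$, as long as their scales stay bounded. By Lemma 1, Assumption 2 holds for a suitable $\sigma$, with $M$ depending only on $p$.

### 3.2 Analysis Setup

Let $\mathbb H=\{\Re\alpha>p/2\}$. A subharmonic function $U$ on $\mathbb H$ is *admissible* if

$$U\le1\ \text{ on }\mathbb H,\qquad U\le0\ \text{ on }K,\qquad U\le U(1)\ \text{ on }\{\Re\alpha\ge p+1\}.\tag{6}$$

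Define
$$h=h(p,K)=\sup\{U(1):U\text{ admissible}\}\in[0,1].$$

The next two lemmas show that $s^{-2}$ samples determine a gradient to accuracy about $s^h$, and no better.

**Lemma 2.** *Let $0<\eta<h$ and $R=3\cdot4^{1/p}$. For every sufficiently small $s>0$, there is a nonlinearity of the form (2) such that, for all $z\in\mathcal N$ and $\|b\|\le R$,*
$$\|\mathbb E\Psi(b+z)-b\|\le Cs^\eta+\frac{\|b\|}{12},\qquad \mathbb E\|\Psi(b+z)\|^2\le Cs^{2\eta-2}.$$

**Lemma 3.** *Let $\eta>h$. There is $s_0>0$ with the following property. For all $s\in(0,s_0]$ and integers $m\ge2$, there are a radius $r\ge cs^\eta/m^2$ and laws $Q_0$ and $\{Q_v:v\in\mathbb R^m,\ \|v\|=r\}$ on $\mathbb R^m\times\mathbb R$ such that*
$$V\sim Q_v\ \Longrightarrow\ V-v\in\mathcal N,\qquad\qquad \chi^2(Q_v\|Q_0)\le Cs^2\log(1/s).$$

Here $\mathbb R^m$ is identified with $\mathbb R^m\times\{0\}$.

### 3.3 Guarantees for General Skewed Noise

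**Theorem 1.** *Let Assumptions 1 and 2 hold with $h>0$, and fix $\kappa>2/h$. Let $0<\epsilon\le\sigma$ and $\delta\in(0,1)$. Set $T_0=\lceil\log_4(6R\sigma/\epsilon)\rceil$ and $T=T_0+\lceil8L\Delta/\epsilon^2\rceil+1$. For suitable $\Psi$, $B$ and $J$, with probability at least $1-\delta$, N-CGE returns an $\epsilon$-stationary point after at most*
$$C\,T\Big(\frac\sigma\epsilon\Big)^{\kappa}\log\frac T\delta$$
*oracle calls.*

**Theorem 2.** *Fix $0<\kappa<2/h$, where $2/0=\infty$. Let $\ell=\log(2+L\Delta/\epsilon^2)+\log(2+\sigma/\epsilon)$, and suppose that $\min\{L\Delta/\epsilon^2,\sigma/\epsilon\}\ge C\ell^5$. There is a dimension $d\le CL\Delta/\epsilon^2$ in which the following holds. For every randomized algorithm making at most*
$$c\,\ell^{-2-5\kappa}\,\frac{L\Delta}{\epsilon^2}\Big(\frac\sigma\epsilon\Big)^\kappa$$
*oracle calls, there is an instance satisfying Assumptions 1 and 2 on which its output $\hat x$ has $\|\nabla F(\hat x)\|>\epsilon$ with probability at least $1/2$.*

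For fixed $L,\Delta,\sigma$ and $\delta<1/2$, the minimax oracle complexity is therefore
$$\epsilon^{-2-2/h(p,K)+o(1)}.$$
If $h=0$, no polynomial complexity is possible.

### 3.4 Guarantees for Specific Singular Sets

A closed set is *polar* if it has zero logarithmic capacity. Countable sets are polar, and intervals are not.

**Corollary 1.** *(a) The optimal exponent equals $4$ if and only if $K$ is polar.*

*(b) For $p>1$, the optimal exponent is at most $\frac{3p-2}{p-1}$. Equality holds if and only if $K$ contains the line $\{\Re\alpha=p\}$.*

By Lemma 1(c), part (a) covers totally skewed, state-dependent Pareto noise whose indices lie in a known finite set not containing $1$. The mean may be infinite.

**Corollary 2.** *(a) Let $q\ge p$, $q>1$ and $K=\{\Re\alpha\ge q\}\cup\{p+1\}$. Then the optimal exponent is $4+\frac{2-p}{q-1}$.*

*(b) Let $1<p\le q\le p+1$ and $K=[p,q]\cup\{\Re\alpha\ge q\}$. Then the optimal exponent is*

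$$2+\pi\Big/\arccos\left(\frac{\sin\frac{\pi(2-p)}{4q-2p}}{\sin\frac{\pi p}{4q-2p}}\right).\tag{7}$$

In part (a), the choice $q=p$ gives the classical exponent, and $q=p+1$ gives the exponent $(3p+2)/p$ of [10].

Part (b) with $q=2$ covers Example 1. For $p=1.5$, $1.2$ and $1.1$, it gives $4.66$, $5.92$ and $7.39$, against the classical $5$, $8$ and $13$. As $p\downarrow1$, the ratio of sines is $1-\Theta(p-1)$, so the exponent is $\Theta((p-1)^{-1/2})$.

## 4 Insights and Discussion

**Proof sketch of Theorems 1 and 2.** Suppose that the weight in (2) has size $|G|\approx s^{U(1)-U}$. Each constraint in (6) then controls one source of error.

- The size of $G$ near $\Re\alpha=p/2$ controls the standard deviation. The constraint $U\le1$ bounds it by $s^{U(1)-1}$, which averaging $s^{-2}$ samples reduces to $s^{U(1)}$.
- The bias is a contour integral of $G\mathcal S_z/(1-\alpha)$, and the contour can be moved until it meets $K$. The constraint $U\le0$ on $K$ bounds the bias by $s^{U(1)}$.
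- The size of $G$ near $\Re\alpha=p+1$ controls $\mathbb E\|\nabla\Psi-I\|$. The third constraint makes this small, so centering errors contract from one iteration to the next.

Conversely, the logarithm of a better weight would give an admissible function with $U(1)>h$. Since none exists, the Hahn–Banach theorem gives a perturbation of the tails that moves the center and is hard to detect. A chain then forces the algorithm to detect such a perturbation about $L\Delta/\epsilon^2$ times.

**Discussion and comparison with SOTA.** Symmetry makes $\mathcal S_z$ vanish. Corollary 1 shows that much less is needed for the exponent $4$: the transform may be far from zero, provided its singularities have zero capacity. Unlike N-SGE in [1], this needs neither an exact gradient nor identically distributed noise. At the other end, the classical lower bound needs a class in which every point of the line $\Re\alpha=p$ may be singular. Stable and Pareto noises do not need such a class.

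Without the third constraint in (6), $h$ would be the harmonic measure familiar from analytic continuation [16]. Appendix F shows that $h$ is strictly smaller than this quantity already for $K=[p,\infty)$. Thus the symmetric part of the noise, harmless by itself, changes the exponent once skewness is present.

The results have limits. They identify exponents, and the constants may be large when $\kappa$ is close to $2/h$. The method is tuned to $(p,K,M)$, $L$ and $\sigma$, and its weight $G$ comes from an existence theorem. The hard oracle is not required to be the gradient of a sample loss. For exactly symmetric noise, [1] loses only a logarithm and needs no tail bound, under a positivity condition on the density.

## 5 Conclusion

We determined the oracle complexity exponent of non-convex optimization under skewed, state-dependent heavy-tailed noise. It depends only on the tail order and on the singular set of the skewness transform, and a joint nonlinearity attains it. Open problems include adapting to an unknown $K$, removing the $o(1)$ from the exponent, and finding practical near-optimal nonlinearities.

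## Appendix A: Introduction

Appendices B, C and D prove Lemmas 1, 2 and 3. Appendix E proves the two theorems, and Appendix F proves the corollaries.

Two elementary facts are used repeatedly. First, (4) implies $\mathbb E\|z\|^a\le p/(p-a)$ for $0\le a<p$. Second, for $y\ne0$,

$$\|\Psi_\alpha(y)\|=\|y\|^{\Re\alpha},\qquad\|\nabla\Psi_\alpha(y)\|\le(2+|\alpha|)\|y\|^{\Re\alpha-1}.\tag{8}$$

## Appendix B: On Assumption 2

*Proof of Lemma 1.* Part (a) holds because $\Psi_\alpha$ is odd. Part (b) follows from (8) and Jensen's inequality.

(c) Condition on $(\beta,\theta,b)$. The case $\theta=0$ is immediate, so let $t_0=4/\|\theta\|$. On $\{X\le t_0\}$ we have $\|z\|\le5$. This event contributes a holomorphic function bounded by $5^{\Re\alpha}$.

Given $X>t_0$, the vector $z$ has the law of $X'e+b$, where $e=t_0\theta$ has norm $4$ and $X'$ is Pareto with index $\beta$. The function
$$\zeta\mapsto(e+\zeta b)\big(16+2\zeta\langle e,b\rangle+\zeta^2\|b\|^2\big)^{(\alpha-1)/2}$$
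is holomorphic on $|\zeta|\le3/2$. Its Taylor coefficients $c_n(\alpha)$ are entire in $\alpha$, with $\|c_n(\alpha)\|\le Ce^{C|\alpha|}(2/3)^n$. For $t\ge1$ we have $\Psi_\alpha(te+b)=\sum_nc_n(\alpha)t^{\alpha-n}$. The event $\{X>t_0\}$ therefore contributes
$$t_0^{-\beta}\sum_{n\ge0}c_n(\alpha)\frac{\beta}{\beta+n-\alpha}.$$
This gives the extension, with local bounds uniform in $(\beta,\theta,b)$. At $\alpha=1$, only $c_0=e$ and $c_1=b$ are nonzero, and the two contributions sum to $\frac\beta{\beta-1}\theta+b$. Averaging over $(\beta,\theta,b)$ proves the claim.

(d) For $\Re\alpha\ge1$ and $\|y'\|\le\|y\|$, (8) gives
$$\|\Psi_\alpha(y+y')-\Psi_\alpha(y)-\Psi_\alpha(y')\|\le C(\alpha)\|y'\|\,\|y\|^{\Re\alpha-1},$$
with $C(\alpha)$ locally bounded. The same difference at $(z,z')$ is thus at most
$$C(\alpha)\big(\|z'\|\|z\|^{\Re\alpha-1}+\|z\|\|z'\|^{\Re\alpha-1}\big).$$
By independence, this is integrable for $\Re\alpha<p+1$. For $0<\Re\alpha\le1$, the difference is at most $C(1+\|z\|+\|z'\|)$. Its expectation is therefore holomorphic on the whole strip.

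(e) Let $\beta$ be the index. A sum of $n$ independent copies of $z$ has the law of $n^{1/\beta}z$. By (d), applied after rescaling, $(n^{\alpha/\beta}-n)\mathcal S_z(\alpha)$ extends to the strip for $n=2$ and $n=3$. Since $\log3/\log2$ is irrational, the only common zero of the two factors is $\alpha=\beta$. Dividing by the factor of larger modulus gives the extension. Compactness of $[p,2]$ makes its local bounds uniform in $\beta$. ∎

## Appendix C: On Lemma 2

We use the one-dimensional case of the Ohsawa–Takegoshi theorem [18]:

> If $\phi$ is subharmonic on the unit disc and $\phi(0)>-\infty$, there is a holomorphic $g$ on the disc with $g(0)=1$ and $\int|g|^2e^{-\phi}\,dA\le Ce^{-\phi(0)}$, where $C$ is absolute.

A Möbius change of variables gives the same statement on any half-plane containing $1$, with base point $1$. The constant then depends on the half-plane.

*Proof of Lemma 2.*

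**Step 1: making the constraints strict.** Choose an admissible $U_0$ with $\nu=U_0(1)-\eta>0$, and let $U_1=U_0-\nu\Re\sqrt\alpha$. Then $U_1$ is subharmonic, $U_1\le1$, $U_1(1)=\eta$, and $U_1\to-\infty$ at infinity. Moreover, $U_1<0$ on $K$, and
$$U_1\le\eta-2\gamma\ \text{ on }\{\Re\alpha\ge p+1\},\qquad\text{where }2\gamma=\nu(\sqrt{p+1}-1)>0.$$
By upper semicontinuity, the closure of $\{U_1\ge0\}$ is a compact set disjoint from $K$. Likewise, the closure of $\{U_1\ge\eta-\gamma\}$ is a compact subset of $\{\Re\alpha<p+1\}$.

Both properties persist for $U(\alpha)=U_1(1+\lambda(\alpha-1))$ if $\lambda<1$ is close enough to $1$. This function is subharmonic on a half-plane $\mathbb H'=\{\Re\alpha>a_0\}$ with $0<a_0<p/2$. Fix $\zeta>0$ so small that

- $a_0<p/2-2\zeta$;
- the closed $\zeta$-neighbourhood of $\{U\ge0\}$ misses $K$;
- $U<\eta-\gamma$ on $\{\Re\alpha\ge p+1-2\zeta\}$.

Put $a_1=p/2-\zeta$ and $a_2=p+1-\zeta$. Let $S$ be the part of that neighbourhood lying in $\{\Re\alpha\ge a_1\}$. It is a compact subset of $\mathbb H'\setminus K$, and it contains $1$. None of these choices depends on $s$.

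**Step 2: the weight.** Apply the extension theorem with $\phi=2\log(1/s)\,U$. It gives a holomorphic $G_0$ on $\mathbb H'$ with
$$G_0(1)=1,\qquad\int_{\mathbb H'}|G_0|^2s^{2U}\,dA\le Cs^{2\eta}.$$
Let $G=G_0/\alpha^3$. Apply the mean value inequality to $|G_0|^2$ on the disc of radius $\zeta$ around $\alpha$. For $\Re\alpha\ge a_1$, this yields

$$|\alpha|^3|G(\alpha)|\le\begin{cases}Cs^{\eta-1}&\text{always},\\ Cs^\eta&\text{if }\alpha\notin S,\\ Cs^\gamma&\text{if }\Re\alpha\ge a_2.\end{cases}\tag{9}$$

Define $\Psi$ by (2).

**Step 3: the second moment.** By (8) and (9), $\|\Psi(y)\|\le Cs^{\eta-1}\|y\|^{a_1}$. Since $2a_1<p$, the second claim of the lemma follows.

**Step 4: the effect of a shift.** Move the contour in (2) to $\Re\alpha=a_2>1$. The pole at $\alpha=1$ contributes $y$, so
$$\Psi(y)=y+\Re\,\frac1{2\pi i}\int_{\Re\alpha=a_2}\frac{G(\alpha)}{1-\alpha}\Psi_\alpha(y)\,d\alpha.$$
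By (8) and (9), $\|\nabla\Psi(y)-I\|\le Cs^\gamma\|y\|^{p-\zeta}$. Integrate along the segment from $z$ to $z+b$ and take expectations. For small $s$,

$$\|\mathbb E\Psi(b+z)-\mathbb E\Psi(z)-b\|\le Cs^\gamma\|b\|\le\|b\|/12.\tag{10}$$

**Step 5: the bias.** Let $\Phi=G\mathcal S_z/(1-\alpha)$. Since $\mathcal S_z(1)=0$, this function is holomorphic on $\mathbb H'\setminus K$. By Fubini's theorem,
$$\mathbb E\Psi(z)=\Re\,\frac1{2\pi i}\int_{\Re\alpha=a_1}\Phi\,d\alpha.$$
Fix a smooth $\chi$ with compact support in $\mathbb H'\setminus K$ and $\chi=1$ near $S$. Write $\Phi=(1-\chi)\Phi+\chi\Phi$.

On the line of integration, $\|\mathcal S_z\|\le\mathbb E\|z\|^{a_1}\le C$. By the second case of (9), the integral of $(1-\chi)\Phi$ has norm at most $Cs^\eta$.

For the other term, Stokes' theorem gives
$$\Big\|\int_{\Re\alpha=a_1}\chi\Phi\,d\alpha\Big\|\le2\int_{\Re\alpha>a_1}\|\Phi\|\,|\bar\partial\chi|\,dA.$$
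The support of $\bar\partial\chi$ is a fixed compact set that misses $K$ and $S$. On its part in $\{\Re\alpha\ge a_1\}$, the quantities $M$ and $1/|1-\alpha|$ are bounded, and $|G|\le Cs^\eta$.

Hence $\|\mathbb E\Psi(z)\|\le Cs^\eta$. Together with (10), this proves the first claim. ∎

## Appendix D: On Lemma 3

*Proof of Lemma 3.*

**Step 1: no weight does better than $h$.** For real $w\in C_c^\infty(1,\infty)$, let $\hat w(\beta)=\int_1^\infty w(t)t^{-\beta}dt$. Define
$$\mathcal E(w)=\sup_{\beta\in K}\Big|\frac1{\beta-1}-\hat w(\beta)\Big|+s^\eta\int_1^\infty|1-w|\,t^{-p-1}dt+s\int_1^\infty|w|\,t^{-p/2}dt,$$
and let $E=\inf_w\mathcal E(w)$. Taking $w=0$ gives $E\le C$. We claim that, for small $s$,

$$E\ge(8/p)\,s^\eta.\tag{11}$$

Suppose instead that $\mathcal E(w)<(8/p)s^\eta$ for some $w$.

If $\eta>1$, the last term of $\mathcal E$ gives $|\hat w(p+1)|\le Cs^{\eta-1}$. Since $p+1\in K$, the first term gives $|1/p-\hat w(p+1)|\le Cs^\eta$. These bounds are incompatible for small $s$.

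If $\eta\le1$, let $G(\beta)=\big(1-(\beta-1)\hat w(\beta)\big)/\beta$, so that $G(1)=1$. For $\Re\beta>1$ we have $\frac1{\beta-1}-\hat w(\beta)=\int_1^\infty(1-w)t^{-\beta}dt$. The three terms of $\mathcal E$ therefore give, in order,
$$|G|\le C_1s^\eta\ \text{ on }K,\qquad|G|\le C_1\ \text{ on }\{\Re\beta\ge p+1\},\qquad|G|\le C_1s^{\eta-1}\ \text{ on }\mathbb H,$$
with $C_1\ge1$. Multiply $G$ by $C_1^{-(\beta-1)/p}$. This keeps $G(1)=1$, makes the middle bound $1$, and changes the other two constants to some $C_2$. The function
$$U=\eta+\frac{\log|G|-\log C_2}{\log(1/s)}$$
is then admissible, and $U(1)>h$ for small $s$. This contradiction proves (11).

**Step 2: duality.** Consider the real vector space $C_0(K;\mathbb C)\times L^1((1,\infty),t^{-p-1}dt)$, with the seminorm
$$N(g_1,g_2)=\inf_w\Big\{\sup_K|g_1-\hat w|+s^\eta\int_1^\infty|g_2-w|\,t^{-p-1}dt+s\int_1^\infty|w|\,t^{-p/2}dt\Big\}.$$
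Here $\hat w\in C_0(K)$, by integration by parts. The Hahn–Banach theorem gives a linear functional $\Lambda$ with $|\Lambda|\le N$ and $\Lambda(\frac1{\beta-1},1)=E$.

Take $w=0$ in the infimum and apply the Riesz representation theorems. This gives
$$\Lambda(g_1,g_2)=\Re\int_Kg_1\,d\mu+\int_1^\infty g_2W\,dt,$$
where $\mu$ is a complex measure of total variation at most $1$, and $|W(t)|\le s^\eta t^{-p-1}$. Since $K$ is symmetric, we may average $\mu$ with its conjugate reflection. The real part can then be dropped whenever $g_1(\bar\beta)=\overline{g_1(\beta)}$. Define

$$D(t)=\int_Kt^{-\beta}\mu(d\beta)+W(t),\qquad\text{and note that}\quad E=\int_K\frac{\mu(d\beta)}{\beta-1}+\int_1^\infty W\,dt.\tag{12}$$

For every $w$, we have $|\int wD\,dt|=|\Lambda(\hat w,w)|\le s\int|w|t^{-p/2}dt$. Using also (11), we get, for almost every $t\ge1$,

$$|D(t)|\le\min\{st^{-p/2},\,2t^{-p}\},\qquad|W(t)|/E\le\tfrac p8\,t^{-1-p}.\tag{13}$$

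**Step 3: the laws.** Fix a small constant $c_1$, and then a small $c_2\le c_1/4$. Set $r=c_2E/m^2$, which is at least $cs^\eta/m^2$ by (11). Let $\|v\|=r$. The law $Q_0$ is a sum of three measures.

*The first* is the rotation-invariant measure on $\mathbb R^m$ with radial density $\frac{c_1}mt^{-1-p}$ for $t\ge1/2$. Use polar coordinates $V=v+t\theta$ about $v$, and let $d\theta$ be the uniform probability on the sphere. For $t\ge1$, the density with respect to $dt\,d\theta$ is
$$\phi(t,\theta)=\frac{c_1}m\,t^{-1-p}\,\|\theta+v/t\|^{-m-p}.$$
Since $mr$ is small, the last factor lies in $[1/2,2]$ and differs from $1$ by at most $Cmr/t$. By rotational symmetry,
$$\int\theta\,\phi(t,\theta)\,d\theta=v\,\Sigma(t),$$
where $\Sigma$ depends on $v$ only through $r$. For small $c_1$, we have $|t\Sigma(t)|\le\frac p8t^{-1-p}$. We may also assume that this measure has mass at most $1/2$, and gives mass at most $t^{-p}/2$ to $\{\|V-v\|>t\}$ for $t\ge1$.

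*The second* lives on the extra axis, with unit vector $e_0$. It is the image, under $t\mapsto\pm\sqrt{t^2-r^2}\,e_0$ with a fair sign, of the density
$$\varrho(t)=\tfrac p4\,t^{-1-p}+t\Sigma(t)+W(t)/E,\qquad t\ge1.$$
By (13), $0\le\varrho(t)\le\frac p2t^{-1-p}$, so its mass is at most $1/2$. On this part $\|V-v\|=t$, and the average of $(V-v)/t$ over the sign is $-v/t$.

*The third* is an atom at the origin that carries the remaining mass.

The law $Q_0$ is symmetric and does not depend on the direction of $v$. To obtain $Q_v$, add to $\phi$ the signed density
$$\psi(t,\theta)=\frac{m\langle\theta,v\rangle D(t)}{Et},\qquad t\ge1.$$
It integrates to zero over each sphere, and $|\psi|/\phi\le\frac12t^p|D(t)|\le1$. So $Q_v$ is a probability law, and $z=V-v$ satisfies (4). By (13),
$$\chi^2(Q_v\|Q_0)\le C\int_1^\infty D(t)^2t^{p-1}dt\le C\int_1^\infty\min\{s^2t^{-1},4t^{-1-p}\}\,dt\le Cs^2\log(1/s).$$

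**Step 4: the skewness transform.** We have $\int\theta\langle\theta,v\rangle\,d\theta=v/m$. At radius $t\ge1$, the vector measure $\mathbb E[z/\|z\|;\ \|z\|\in dt]$ therefore has density
$$v\Big(\Sigma(t)-\frac{\varrho(t)}t+\frac{D(t)}{Et}\Big)=v\Big(\frac1E\int_Kt^{-1-\beta}\mu(d\beta)-\frac p4\,t^{-2-p}\Big).$$
The terms $\Sigma$ and $W$ have cancelled. Integrating against $t^\alpha$ gives
$$\mathcal S_z(\alpha)=\mathbb E[\Psi_\alpha(z);\|z\|<1]+v\Big(\frac1E\int_K\frac{\mu(d\beta)}{\beta-\alpha}-\frac{p/4}{p+1-\alpha}\Big).$$
This is holomorphic on $\Omega$. Its norm is at most $1+(r/E+r)/\mathrm{dist}(\alpha,K)\le M(\alpha)$.

It remains to check that $\mathcal S_z(1)=0$. By (12), the last bracket at $\alpha=1$ equals $1+\int_1^\infty(t\Sigma-\varrho)\,dt$. Since $Q_v=Q_0$ on $\{\|V-v\|<1\}$, it follows that
$$\mathcal S_z(1)=v+\lim_{a\to\infty}\mathbb E_{Q_0}\big[V-v;\ \|V-v\|\le a\big].$$
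By symmetry, $\mathbb E_{Q_0}[V;\|V\|\le a]=0$. Replacing $\|V\|$ by $\|V-v\|$ in the event changes this expectation by at most
$$(a+1)\,Q_0\big(\,|\|V\|-a|\le1\big)\le Ca^{-p}.$$
The limit is thus $-v$, and $z\in\mathcal N$. ∎

## Appendix E: Missing Proofs

### E.1 Proof of Theorem 1

By scaling, take $\sigma=1$.

Suppose that more than half of $J$ points lie within distance $a$ of a target. Then the ball selected by $\mathrm{Med}$ has radius at most $2a$ and contains one of these points, so its center is within $3a$ of the target. If the points are independent, and each is within $a$ of the target with probability at least $3/4$, Hoeffding's inequality bounds the failure probability by $e^{-J/8}$. Take $J=\lceil8\log((T+1)/\delta)\rceil$.

Let $\eta=2/\kappa<h$, $s=(c\epsilon)^{1/\eta}$ and $B=\lceil s^{-2}\rceil$. Take $\Psi$ from Lemma 2. Write
$$e_0=\|g^0-\nabla F(x^1)\|,\qquad e_t=\|g^t-\nabla F(x^t)\|,\qquad b_t=\nabla F(x^t)-g^{t-1}.$$
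By (4), $e_0\le R$ except with probability $e^{-J/8}$.

Condition on the past and suppose that $\|b_t\|\le R$. By Lemma 2 and Chebyshev's inequality, with probability at least $3/4$, each candidate in (3) is within $Cs^\eta+\|b_t\|/12$ of $\nabla F(x^t)$. Choose $c$ so that $Cs^\eta\le\epsilon/48$ and Lemma 2 applies. Except with probability $e^{-J/8}$,

$$e_t\le\epsilon/16+\|b_t\|/4.\tag{14}$$

With probability at least $1-\delta$, none of these $T+1$ failures occurs. We work on that event.

For $t\le T_0$ we have $\|b_t\|=e_{t-1}$. By induction, $e_t\le R$ and $e_t\le\epsilon/12+4^{-t}R$. Thus $e_{T_0}\le\epsilon/4$. For $t>T_0$, smoothness gives $\|b_t\|\le e_{t-1}+\epsilon/2$, so (14) preserves the bound $e_t\le\epsilon/4$.

A returned point therefore satisfies $\|\nabla F(x^t)\|\le\epsilon$. Whenever the method moves,
$$F(x^{t+1})\le F(x^t)-\frac\epsilon{2L}\big(\|g^t\|-e_t\big)+\frac{\epsilon^2}{8L}\le F(x^t)-\frac{\epsilon^2}{8L}.$$
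There are at most $8L\Delta/\epsilon^2$ moves, so the method returns by iteration $T$. It makes at most $J+TJB$ calls, and $B\le C\epsilon^{-\kappa}$. ∎

### E.2 Proof of Theorem 2

Again take $\sigma=1$, and let $x^1=0$. The integers $T,k,n$ are chosen in Step 4.

**Step 1: the cost.** A point $x$ consists of $k\times k$ matrices $x_0,\dots,x_T$, called layers, and one spare coordinate. Let $u_1,\dots,u_T$ be independent and uniform on $\{-1,1\}^k$.

Let $\rho(a)=a/\sqrt{1+a^2}$. Let $\Gamma$ be smooth and non-decreasing, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Set $y_{0,l}=1$, and for $t\ge1$ define
$$y_{t,l}=\frac1k\sum_{i=1}^ku_{t,i}\,\rho(x_{t,l,i}),\qquad Z_{t,i}=\sum_{l=1}^k\big(1+u_{t,i}\,\rho(x_{t,l,i})\big).$$
Thus $y_{t,l}$ depends on row $l$ of layer $t$, and $Z_{t,i}\in[0,2k]$ depends on column $i$. Let
$$f_\tau(x)=\frac{\|x\|^2}8-\sum_{t=1}^\tau\sum_{i=1}^k\Gamma(y_{t-1,i})\,Z_{t,i},\qquad f=f_T.$$

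We have $f(0)-\inf f\le2k^2T$. Also,
$$\|\nabla y_{t,l}\|\le k^{-1/2},\quad\|\nabla^2y_{t,l}\|\le C/k,\quad\|\nabla Z_{t,i}\|\le k^{1/2},\quad\|\nabla^2Z_{t,i}\|\le C.$$
Each summand thus has a Hessian of bounded norm, and each coordinate occurs in at most two summands. So $\nabla f$ is $L_0$-Lipschitz, with $L_0$ absolute.

Define the *progress* of $x$ by $j(x)=\max\{t:\max_ly_{t,l}>1/4\}$. We claim that

$$j(x)<T\ \Longrightarrow\ \|\nabla f(x)\|\ge1/10.\tag{15}$$

Since $\rho(1)>1/2$, the condition $j(x)<T$ forces layer $T$ to have an entry with $u_{T,i}x_{T,l,i}\le1$. Take the first layer $t\ge1$ with such an entry, and put $a=u_{t,i}x_{t,l,i}\le1$. By minimality of $t$, $\Gamma(y_{t-1,i})=1$. Since $\Gamma'\ge0$ and $Z\ge0$,
$$u_{t,i}\,\frac{\partial f}{\partial x_{t,l,i}}\le\frac a4-\rho'(a).$$
The right side is at most $1/4-2^{-3/2}<-1/10$ for $|a|\le1$, and at most $-1/4$ for $a<-1$. This proves (15).

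The hard cost is
$$F(x)=\frac{L_0(11\epsilon)^2}L\,f\Big(\frac{Lx}{11L_0\epsilon}\Big).$$
It is $L$-smooth, and its initial gap is at most $242L_0k^2T\epsilon^2/L$. From now on, we write queries in the rescaled variable, so that the true gradient is $11\epsilon\nabla f(x)$.

**Step 2: the oracle.** For $0\le j<T$, let
$$\xi_j(x)=-\sum_{i=1}^ku_{j+1,i}\,\nabla\Big[\Gamma(y_{j,i})\sum_{l=1}^k\rho(x_{j+1,l,i})\Big].$$
The $i$-th gradient in this sum is supported on row $i$ of layer $j$ and column $i$ of layer $j+1$. These supports are disjoint for different $i$. Hence $\|\xi_j(x)\|\le Ck$, and

$$\|\xi_j(x)\|\ \text{ and }\ \nabla f_{j+1}(x)-\xi_j(x)\ \text{ depend only on }x,u_1,\dots,u_j.\tag{16}$$

Moreover, $\nabla f(x)=\nabla f_{j+1}(x)$ when $j=j(x)$, because $\Gamma$ and $\Gamma'$ vanish at $y_{t,i}$ for all $t>j$.

Take the laws of Lemma 3 with $m=2k^2$, where $s$ will be chosen so that $r\ge11\epsilon\sup_{j,x}\|\xi_j(x)\|$. The *response of level $j$* at $x$ is

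$$11\epsilon\Big(\nabla f_{j+1}(x)-\xi_j(x)+\frac{\|\xi_j(x)\|}r\,V\Big),\qquad V\sim Q_v,\quad v=\frac{r\,\xi_j(x)}{\|\xi_j(x)\|}.\tag{17}$$

Here $V$ is placed in layers $j$ and $j+1$ and in the spare coordinate. If $\xi_j(x)=0$, we draw $V\sim Q_0$.

The oracle returns the response of level $j(x)$, or the exact gradient if $j(x)=T$. Its noise is either zero or $\lambda(V-v)$ with $\lambda\in[0,1]$. So Assumption 2 holds for every $u$.

**Step 3: progress is slow.** Consider an algorithm with $nT-1$ queries, and count its output as query number $nT$. Split the queries into $T$ consecutive phases of length $n$.

Introduce a truncated process. In phase $\tau$, it answers with the response of level
$$\max\{t\le\tau-1:\ \max_l y_{t,l}>1/4\}.$$
The true and truncated processes can be coupled to agree until some query in a phase $\tau$ has $j(x)\ge\tau$. It suffices to bound the probability of this event in the truncated process.

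For $t\ge\tau$, let $A_{\tau,t}$ be the event that some query in phase $\tau$ has $\max_ly_{t,l}>1/4$.

*Case $t>\tau$.* The queries in phase $\tau$ are independent of $u_t$. Hoeffding's inequality and a union bound give $\mathbb P(A_{\tau,t})\le nke^{-k/32}$.

*Case $t=\tau$.* Let $\mathbb P_0$ be the law obtained by drawing every $V$ in phase $\tau$ from $Q_0$. By (16) and (17), the queries in this phase are independent of $u_\tau$ under $\mathbb P_0$. Hence $\mathbb P_0(A_{\tau,\tau})\le nke^{-k/32}$.

Suppose that $\chi^2(Q_v\|Q_0)\le1/n$ for all $v$. The likelihood ratio of the two processes, up to the end of phase $\tau$, is a product of $n$ factors $dQ_v/dQ_0$. By successive conditioning, its second moment under $\mathbb P_0$ is at most $(1+1/n)^n\le e$. The Cauchy–Schwarz inequality then gives
$$\mathbb P(A_{\tau,\tau})\le\sqrt{enk}\;e^{-k/64}.$$

The union of all the events $A_{\tau,t}$ thus has probability at most $2nkT^2e^{-k/64}$. This is at most $1/2$ if $k\ge C\log(2nT)$. Outside this union, the output has progress below $T$, and (15) gives $\|\nabla F(\hat x)\|\ge1.1\,\epsilon$. By averaging, the same probability bound holds for some fixed $u$.

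**Step 4: the parameters.** Choose $\eta>h$ with $\kappa\eta<2$. Set
$$k=\lceil C_1\ell\rceil,\qquad T=\Big\lfloor\frac{L\Delta}{242L_0k^2\epsilon^2}\Big\rfloor,\qquad s^\eta=C_2k^5\epsilon,\qquad n=\lfloor s^{-\kappa\eta}\rfloor.$$

- Since $\log(nT)\le(1+\kappa)\ell$, a large $C_1$ ensures $k\ge C\log(2nT)$.
- Since $r\ge cs^\eta/k^4$, a large $C_2$ ensures $r\ge11\epsilon\sup\|\xi_j\|$.
- The hypothesis of the theorem gives $T\ge2$ and makes $s$ smaller than any prescribed constant. So Lemma 3 applies, and $Cs^2\log(1/s)\le s^{\kappa\eta}\le1/n$.

The choice of $T$ gives Assumption 1, and $d=(T+1)k^2+1\le CL\Delta/\epsilon^2$. Finally,
$$nT-1\ge c\,\ell^{-2-5\kappa}\,L\Delta\,\epsilon^{-2-\kappa}.\qquad∎$$

## Appendix F: Computing $h$

We use two standard facts.

- **Polar sets** [25, Section 5.1]. A closed set $P\subset\{\Re\alpha\ge p\}$ with $1\notin P$ is polar if and only if there is a subharmonic $g\le0$ on $\mathbb H$ with $g=-\infty$ on $P$ and $g(1)>-\infty$.
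- **Extended maximum principle** [24, Theorem 3.6.9]. Let a subharmonic function on a subdomain of $\mathbb H$ be bounded above. If its upper limit is at most $0$ at every finite boundary point, then the function is at most $0$.

The definition of $h$ makes sense without the condition $p+1\in K$. We first show that *adding such a polar set $P$ to $K$ does not change $h$.* Enlarging $K$ cannot increase $h$. Conversely, let $U$ be admissible for $K$, and take $\nu,\nu'>0$ with $\nu'|g(1)|\le\nu p$. Then $U-\nu\Re\alpha+\nu'g$ is admissible for $K\cup P$. Its value at $1$ tends to $U(1)$ as $\nu\to0$.

*Proof of Corollary 2.* (a) We may drop the point $p+1$. The function $(q-\Re\alpha)/(q-p/2)$ is admissible. By the maximum principle, it dominates every admissible function on the strip $\{p/2<\Re\alpha<q\}$. Thus $h=(q-1)/(q-p/2)$, which gives the stated exponent.

(b) The map
$$\upsilon(\alpha)=\sin\frac{\pi(2\alpha-p)}{4q-2p}\Big/\sin\frac{\pi p}{4q-2p}$$
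sends $\mathbb H\setminus K$ conformally onto the right half-plane minus $[1,\infty)$. The function $\omega=\frac2\pi\Re\arccos\upsilon$ is therefore harmonic on $\mathbb H\setminus K$, with values in $(0,1)$. Its boundary values are $1$ on $\partial\mathbb H$ and $0$ on $\partial K$.

Extended by zero on $K$, it is subharmonic. It is admissible because $\{\Re\alpha\ge p+1\}\subset K$. By the maximum principle, it dominates all admissible functions. Hence $h=\omega(1)$, which gives (7). ∎

*Proof of Corollary 1.* (a) For the empty set, $U\equiv1$ is admissible. So $h=1$ for every polar $K$.

Conversely, let $h=1$, and choose admissible $U_n$ with $U_n(1)\ge1-2^{-n}$. The sum $\sum_n(U_n-1)$ is subharmonic, non-positive, finite at $1$ and equal to $-\infty$ on $K$. So $K$ is polar.

(b) The function $U_*=(p-\Re\alpha)/(p/2)$ is always admissible, so $h\ge2(p-1)/p$. If $K$ contains the line $\{\Re\alpha=p\}$, the maximum principle on the strip $\{p/2<\Re\alpha<p\}$ gives equality.

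Otherwise, some open disc of radius below $p/2$, centered on that line, misses $K$. The union of the disc and the strip is simply connected, hence regular for the Dirichlet problem. Let $\omega$ be the bounded harmonic function on this union with boundary values $1$ on $\partial\mathbb H$ and $0$ elsewhere. Extended by zero, it is admissible.

On the strip, $\omega\ge U_*$. At the center of the disc, $\omega>0=U_*$. The strong maximum principle then gives $h\ge\omega(1)>U_*(1)$. ∎

**The third constraint in (6) is not redundant.** Let $p>1$ and $K=[p,\infty)$. As in the proof of Corollary 2(b), the largest subharmonic function satisfying the first two constraints is
$$\omega(\alpha)=\tfrac2\pi\,\Re\arccos(2\alpha/p-1).$$
We have $\omega(1)<1$, while $\omega(p+2+iy)\to1$ as $y\to\infty$. So $\omega\ge\omega(1)+c$ on some closed disc in $\{\Re\alpha>p+1\}\setminus K$.

If $U$ is admissible, then $U\le U(1)\le\omega(1)$ on that disc. The non-negative superharmonic function $\omega-U$ on $\mathbb H\setminus K$ is therefore at least $c$ there. Its value at $1$ is at least $c$ times the harmonic measure of the disc seen from $1$, which is positive and independent of $U$. Hence $h<\omega(1)$.
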